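# Sharp Thresholds for Generic Semicontinuity in Nonconvex Semivectorial Bilevel Programs with Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semivectorial bilevel program with $r$ perturbation parameters, $m$ upper-level variables, $n$ lower-level variables and $p$ lower-level objectives. Li, Tang, Huang and Yang proved that its optimistic value function is upper semicontinuous when the constraints are continuous and the lower-level objective map is one-to-one. In general, this hypothesis is generic only for $p\ge 2n+m+r+1$. We determine how far this number can be lowered when the constraint mappings are continuous with compact semialgebraic graphs and the lower-level objectives are generic $C^2$ functions, not necessarily convex. For $n\ge3$ it can be lowered by exactly three. If the lower-level feasible sets are Clarke regular, or if $n\le2$, the exact threshold is $n+r+1$, which does not involve $m$. Below the thresholds we obtain the sharp generic bound for the Hausdorff dimension of the set of unstable parameters. In the same setting we find the exact thresholds for the generic existence of pessimistic solutions.

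## 1. Introduction

In a semivectorial bilevel program the follower answers each decision of the leader with an efficient solution of a multiobjective program. If an efficient solution disappears under a small perturbation, with no other one nearby, the leader's optimal value may jump upwards. Lower semicontinuity of the efficient solution mapping excludes this.

Sufficient conditions for this semicontinuity go back to Tanino and Sawaragi [13] and Tanino [12], whose theorem requires the objective map to be one-to-one. Li, Tang, Huang and Yang [8] gave a second condition, which requires all weakly efficient solutions to be efficient, and derived the upper semicontinuity of the leader's value function from either condition. Smoothness alone is not enough, even for one objective, as the constructions of Bolte, Le, Pauwels and Vaiter [3] show.

Other results give stability at most parameters. Yu [16] proved a Baire category theorem for weakly efficient solutions. Daniilidis and Pang [4] showed that a closed-valued semialgebraic mapping is continuous outside a set of codimension at least one. Smale [10] and Wan [15] used transversality, and Wan also semialgebraic stratifications, to describe the local Pareto optima of a single generic problem. To our knowledge, the exact codimension of the unstable parameters in a generic family of nonconvex problems has not been determined.

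We determine this codimension for continuous constraint mappings with compact semialgebraic graphs. The table gives the least $p$ for which a property holds at every parameter, for generic lower-level objectives and for all constraints of the stated class.

| Property | Lower-level feasible sets | Least $p$ |
|---|---|---|
| One-to-one hypothesis of [8, 12] | regular or not | $2n+m+r+1$ |
| Upper semicontinuity of the value function | not necessarily regular, $n\ge3$ | $2n+m+r-2$ |
| Upper semicontinuity of the value function | Clarke regular, or $n\le2$ | $n+r+1$ |

The first line is a standard general position count, and the other two are our results. Thus, for $n\ge 3$ and without a constraint qualification, the one-to-one hypothesis is almost optimal. With a constraint qualification it overshoots by $n+m$ objectives. Our lower bounds hold on $C^1$-open sets of objectives.

The main difficulty is that a neighborhood of an efficient solution may be dominated jointly by several distant parts of the feasible set. Each of them may be singular and carry a large cone of multipliers. We show that a small subcone suffices, except at nonregular points on strata of codimension at least three. At such points we construct a counterexample.

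Section 2 fixes the setting. Section 3 proves the upper and lower bounds for the solution mapping. Section 4 applies them to optimistic and pessimistic bilevel programs, and Section 5 concludes.

## 2. Preliminaries

For vectors in $\mathbb R^p$, the relations $\preceq$ and $\prec$ mean $\le$ and $<$ in every coordinate. We write $\mathbf 1=(1,\dots,1)^\top$, $e_i$ for the unit vectors, and $\dim_H$ for Hausdorff dimension. A negative upper bound on a dimension means that the set is empty.

### 2.1. Parametric semivectorial bilevel program

Let $r,n,p\ge1$ and $m\ge0$. For $t\in T\subset\mathbb R^r$, the leader chooses $x\in X(t)\subset\mathbb R^m$. With $w=(t,x)$, the follower solves
$$\min_y\ \{f(w,y)\mid y\in K(w)\},\qquad K(w)\subset\mathbb R^n,\quad f=(f_1,\dots,f_p)^\top .$$
A point $y\in K(w)$ is *efficient* if $y'\in K(w)$ and $f(w,y')\preceq f(w,y)$ imply $f(w,y')=f(w,y)$. It is *weakly efficient* if no $y'\in K(w)$ satisfies $f(w,y')\prec f(w,y)$. The sets of such points are $E(w)$ and $WE(w)$. For an upper-level objective $F$, put
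$$G(t):=\{(x,y)\mid x\in X(t),\ y\in E(t,x)\},\qquad \theta(t):=\inf_{(x,y)\in G(t)}F(t,x,y).$$
For $m=0$ we have $G=E$. Let $W$ be the graph of $X$, and let $Z:=\{(w,y)\mid w\in W,\ y\in K(w)\}$.

**Definition 2.1** (Hogan). A set-valued mapping $\Phi$ is *lower semicontinuous* (l.s.c.) at $\hat t$ if $\operatorname{dist}(u,\Phi(t_k))\to0$ whenever $u\in\Phi(\hat t)$ and $t_k\to\hat t$ in its domain.

The following assumption is in force throughout.

**Assumption 2.1.** $Z$ is compact and semialgebraic. The mappings $X$ and $K$ have nonempty values and are l.s.c., hence continuous, on $T$ and $W$ respectively.

For continuous $f$, every $y\in K(w)$ admits $y'\in E(w)$ with $f(w,y')\preceq f(w,y)$: minimize $\mathbf 1^\top f(w,\cdot)$ subject to this inequality. Our object of study is
$$U(f):=\{t\in T\mid G\text{ is not l.s.c. at }t\}.$$

Objectives are defined on a fixed compact box containing $Z$ in its interior, and $C^k$ is the Banach space of $\mathbb R^p$-valued $C^k$ maps on that box. Fix $d\ge2(r+m+p)+1$, and let $\mathcal P$ be the space of polynomial maps of degree at most $d$.

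**Definition 2.2.** A property holds for *generic* $f$ if, for every $f\in C^2$, it holds for $f+h$ for Lebesgue almost every $h\in\mathcal P$.

This is a form of prevalence [7]. A property that fails on a nonempty open subset of $C^1$ is not generic.

### 2.2. Known definitions and tools

**Definition 2.3.** The *tangent cone* $C$ of a closed set $K$ at $y$ consists of all limits of $(y_k-y)/s_k$ with $y_k\in K$ and $s_k\downarrow0$. The set is *Clarke regular* at $y$ if $\operatorname{dist}(y_k+s_ku,K)=o(s_k)$ for all $u\in C$, all $y_k\to y$ in $K$ and all $s_k\downarrow0$.

At a regular point $C$ is convex. Convex sets, and sets given by smooth inequalities that satisfy the Mangasarian–Fromovitz qualification, are regular at all their points [9, Chapter 6].

We use the following facts on semialgebraic sets [1, 14]. They are closed under first-order definitions and admit semialgebraic selections. Each is a finite union of manifolds. The dimension of a family is at most the dimension of its base plus the largest dimension of a fibre, with equality if all fibres have the same dimension.

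By [14, 4.8], $Z$ and $W$ have finite partitions into semialgebraic $C^2$ manifolds, called strata, with two properties. First, the projection $\pi(w,y)=w$ maps each stratum of $Z$ submersively onto a stratum of $W$. Second, Whitney's conditions hold:

**(W)** Let $S,S'$ be strata of $Z$, and let $z_k\in S'$, $z_k\to z\in S$ and $T_{z_k}S'\to\mathcal T$. Then $\mathcal T$ contains $T_zS$ and every limit of $(z_k-z)/|z_k-z|$.

We also divide each stratum of $W$ into finitely many semialgebraic manifolds on which $(t,x)\mapsto t$ has constant rank. Let $w$ lie in such a piece $B'$, and let $z=(w,y)$ lie in the stratum $S$. Define
$$\Xi(w):=\{\xi\mid(0,\xi)\in T_wB'\},\quad V(z):=\{v\mid(0,0,v)\in T_zS\},\quad c(z):=n-\dim V(z).$$
Let $\zeta_z:\Xi(w)\to V(z)^\perp$ be the linear map determined by $(0,\xi,\zeta_z\xi)\in T_zS$. These objects depend semialgebraically on the point, and
$$\dim B'\le r+\dim\Xi(w),\qquad \dim\{y\in K(w)\mid c(w,y)=c\}\le n-c. \tag{1}$$

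Finally we need a standard form of multijet transversality. Let $\Sigma$ be a semialgebraic set of tuples $(w,(y_j,a_j,A_j,J_j)_{j=1}^N)$, where the $y_j\in K(w)$ are distinct, $a_j\in\mathbb R^p$, $A_j\in\mathbb R^{p\times m}$ and $J_j\in\mathbb R^{p\times n}$. Put
$$\operatorname{ex}\Sigma:=\dim\Sigma-Np(1+m+n).$$
Let $\Sigma(f)$ be the set of those $t$ that occur in a tuple of $\Sigma$ with $(a_j,A_j,J_j)=(f,D_xf,D_yf)(w,y_j)$ for all $j$.

**Lemma 2.4.** *If $2N-1\le d$, then $\dim_H\Sigma(f)\le\operatorname{ex}\Sigma$ for generic $f$. If also $\operatorname{ex}\Sigma<0$, then $\Sigma(f)=\emptyset$ on a residual subset of $C^k$ for every integer $k\ge1$.*

*Proof.* By Hermite interpolation, polynomials of degree at most $2N-1$ take arbitrary values and gradients at $N$ distinct points. So for $f\in C^2$, the map sending $(w,y_1,\dots,y_N,h)$, with distinct $y_j$, to the corresponding tuple for $f+h$ is a $C^1$ submersion. The preimage of $\Sigma$ is a finite union of $C^1$ manifolds of dimension at most $\dim\mathcal P+\operatorname{ex}\Sigma$.

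If $\operatorname{ex}\Sigma<0$, the projection of this preimage to $\mathcal P$ is null. Otherwise almost every fibre of the projection has Hausdorff dimension at most $\operatorname{ex}\Sigma$, by Eilenberg's inequality [5, 2.10.25].

Since $\Sigma$ is $\sigma$-compact, $\{f\in C^k\mid\Sigma(f)=\emptyset\}$ is a $G_\delta$ set. For $\operatorname{ex}\Sigma<0$ it is dense, by the first assertion and the density of polynomials. $\square$

## 3. Lower semicontinuity of the efficient solution mapping

We begin by recalling the known conditions, specialized to our setting.

**Theorem 3.1** ([12]; [8, Theorems 3.2 and 3.6]). *Let $f$ be continuous. Then $E$ is l.s.c. at $\hat w$ under either of the following conditions:*

*(i) $f(\hat w,\cdot)$ is one-to-one on $K(\hat w)$;*

*(ii) $E(\hat w)=WE(\hat w)$, and the uniform gap condition [8, Assumption 3.2] holds at $\hat w$.*

**Remark 1.** Pairs of points with equal values form a set with $\operatorname{ex}\Sigma\le r+m+2n-p$. So (i) holds generically at every $w$ if $p\ge2n+m+r+1$; this is Whitney's general position argument (see [6]). Suppose that $p$ is smaller and $Z$ has interior points. Then $f(w,y)-f(w,y')$ can have an interior zero with $y\ne y'$ and surjective derivative, and such a zero survives all $C^1$-small perturbations. Remark 4 shows that no $p\geq 2$ makes (ii) generic.

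### 3.1. The upper bound

The first lemma allows us to move feasible points parallel to a nearby stratum. Whitney's conditions are used in a related way in [2].

**Lemma 3.2.** *Let $z=(w,y)$ lie in the stratum $S$, let $B=\pi(S)$, and let $y_k\to y$ and $s_k\downarrow0$. Then $\operatorname{dist}(y_k-s_ku,K(w))=o(s_k)$ in each of the following cases:*

*(a) $y_k\in K(\omega(s_k))$, where $\omega$ is a $C^1$ curve in $B$ with $\omega(0)=w$ and $(\omega'(0),u)\in T_zS$;*

*(b) $y_k\in K(w)$, $|y_k-y|/s_k\to\infty$, $(y_k-y)/|y_k-y|\to v$, and $u\in V(z)+\mathbb Rv$.*

*Proof.* In case (b) let $\omega\equiv w$. The function
$$d_k(s):=\operatorname{dist}\big(y_k-su,\,K(\omega(s_k-s))\big),\qquad 0\le s\le s_k,$$
is continuous and vanishes at $0$. Fix $\epsilon\in(0,1)$. We claim that, for large $k$, its upper right Dini derivative is at most $\epsilon$ at every $s<s_k$ with $d_k(s)\le s_k$. This gives $d_k(s_k)\le\epsilon s_k$ and proves the lemma.

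Suppose that the claim fails at points $\sigma_k$ along a subsequence. Let $q_k$ be a nearest point in the definition of $d_k(\sigma_k)$. Then $q_k-y_k=O(s_k)$, and $z_k:=(\omega(s_k-\sigma_k),q_k)\to z$. We may assume that all $z_k$ lie in one stratum $S'$, necessarily with $\pi(S')=B$, and that $T_{z_k}S'\to\mathcal T$. In case (b), $(z_k-z)/|z_k-z|\to(0,v)$. So in both cases (W) gives $(\omega'(0),u)\in\mathcal T$.

Moreover $\pi\mathcal T\supset\pi T_zS=T_wB$. Hence the restrictions of $\pi$ to $T_{z_k}S'$ and to $\mathcal T$ all have rank $\dim B$, and their pseudoinverses are bounded. It follows that there are $u_k\to u$ with $(\omega'(s_k-\sigma_k),u_k)\in T_{z_k}S'$.

Near $\sigma_k$, lift the curve $s\mapsto\omega(s_k-s)$ to a curve in $S'$ through $z_k$ whose $y$-velocity there is $-u_k$. Comparison with this curve shows that the Dini derivative of $d_k$ at $\sigma_k$ is at most $|u_k-u|$. This is a contradiction for large $k$. $\square$

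Call $z=(w,y)\in Z$ *mild* if $K(w)$ is Clarke regular at $y$ or $c(z)\le2$. For $J\in\mathbb R^{p\times n}$, put
$$\Lambda_0(z,J):=\{\lambda\succeq0\mid\lambda^\top Jv=0\text{ for all }v\in V(z)\}.$$
A nonzero $\lambda$ imposes $n-c(z)$ independent equations on $J$, so
$$\dim\{(J,\lambda)\mid0\ne\lambda\in\Lambda_0(z,J)\}\le pn+p-n+c(z). \tag{2}$$
The key step is to replace $\Lambda_0$ by a smaller cone at mild points.

**Lemma 3.3.** *There are closed convex cones $\Lambda(z,J)\subset\Lambda_0(z,J)$, depending semialgebraically on $(z,J)$, with the following properties.*

*(a) Let $f\in C^1$, $y\in E(w)$, $z=(w,y)$ and $J=D_yf(z)$. Suppose that $y_k\to y$ in $K(w)$, $s_k\downarrow0$ and*
$$f(w,y_k)\preceq f(w,y)+s_kb+o(s_k). \tag{3}$$
*Then $\lambda^\top b\ge0$ for some nonzero $\lambda\in\Lambda(z,J)$.*

*(b) If $z$ is mild, then $\dim\{(J,\lambda)\mid\lambda\in\Lambda(z,J)\}\le pn+c(z)+1$.*

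*Proof.* We drop the arguments $z$ and $J$. Let $C\supset V$ be the tangent cone of $K(w)$ at $y$. Call $v$ *critical* if $0\ne v\in C$ and $Jv\preceq0$. For critical $v$, let
$$\Lambda_v:=\{\lambda\in\Lambda_0\mid\lambda^\top Jv=0\}.$$
This is one of the finitely many faces of $\Lambda_0$. The vector $Jv$ vanishes on the support of each of its elements.

*Step 1: definition of $\Lambda$.* Suppose first that $K(w)$ is regular at $y$. Put $\Lambda_C:=\{\lambda\succeq0\mid\lambda^\top Jv\ge0\text{ for all }v\in C\}$, a subcone of $\Lambda_0$. If a critical vector exists, let $\Lambda=\Lambda_C$. Otherwise let $\Lambda$ be generated by one selected element of $\Lambda_C$, nonzero if possible.

Suppose next that $K(w)$ is not regular at $y$ and $c\le2$. Then $c\ge1$, since $c=0$ makes $y$ an interior point. The polyhedral cone $Q:=J^\top\Lambda_0\subset V^\perp$ has dimension at most two. Select $\lambda^1,\lambda^2\in\Lambda_0$ as follows.

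- If some nonzero $\lambda\in\Lambda_0$ has $J^\top\lambda=0$, let both be such a vector.
- Otherwise $Q$ is pointed. Let $J^\top\lambda^1,J^\top\lambda^2$ generate $Q$, with both nonzero unless $\Lambda_0=\{0\}$.

Let $\Lambda$ be the convex cone generated by $\lambda^1,\lambda^2$ and all the $\Lambda_v$.

At points that are not mild, let $\Lambda=\Lambda_0$. All selections can be made semialgebraic.

*Step 2: proof of (a).* After passing to a subsequence, one of the following holds:

(I) $(y_k-y)/s_k\to v\in C$, and $Jv\preceq b$;

(II) $|y_k-y|/s_k\to\infty$, and $(y_k-y)/|y_k-y|$ tends to a critical vector $v$.

Let $Y$ be a convex cone of vectors $u$ with $\operatorname{dist}(y_k+s_ku,K(w))=o(s_k)$. No $u\in Y$ satisfies $b+Ju\prec0$. Otherwise, by (3) and the continuity of $D_yf$, feasible points $y_k+s_ku+o(s_k)$ would strictly dominate $y$. Separation therefore gives $\lambda$ with
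$$0\ne\lambda\succeq0,\qquad\lambda^\top b\ge0,\qquad\lambda^\top Ju\ge0\quad(u\in Y). \tag{4}$$

In the regular case take $Y=C$. This proves (a) if a critical vector exists. If none exists, (4) shows that the generator $\lambda$ of $\Lambda$ is nonzero. We are then in case (I), so $\lambda^\top b\ge\lambda^\top Jv\ge0$.

By Lemma 3.2(a) with constant $\omega$, we may always take $Y=V$. This settles the points that are not mild.

It remains to treat nonregular points with $c\le2$. In case (II), Lemma 3.2(b) allows $Y=V+\mathbb Rv$, and (4) gives $\lambda\in\Lambda_v$. In case (I), (3) also holds with $Jv$ in place of $b$. Then (4) with $Y=V$ gives a nonzero $\lambda\in\Lambda_0$ with $\lambda^\top Jv\ge0$. By their choice, one of $\lambda^1,\lambda^2$ has the same property. Its product with $b$ is nonnegative because $Jv\preceq b$.

*Step 3: two dimension estimates.* Let $\mathcal D_0$ be the set of $(J,\lambda)$ with $\lambda\in\Lambda_v$ for some critical $v\in V$. For $j=1,2$, let $\mathcal D_j$ be the set of $(J,\lambda)$ with $\lambda\in\Lambda_{v^1}+\dots+\Lambda_{v^j}$ for some critical $v^1,\dots,v^j$ that are linearly independent modulo $V$. We claim that
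$$\dim\mathcal D_0\le pn,\qquad\dim\mathcal D_j\le pn+j(c-1). \tag{5}$$

For $\mathcal D_0$ we may fix a nonempty support $I$ of $\lambda$. The vector $\lambda$ and a unit vector $v\in V$ depend on $|I|+n-c-1$ parameters. The conditions $\lambda^\top J|_V=0$ and $(Jv)_I=0$ impose $n-c+|I|-1$ independent linear equations on $J$. This gives the first bound.

For $\mathcal D_j$, write $\lambda=\sum_i\mu^i$ with $\mu^i\in\Lambda_{v^i}$, and fix the supports $I_i$ of the $\mu^i$. Choose $J|_V$, which takes $p(n-c)$ parameters. Choose the normalized projections $u^i$ of the $v^i$ onto $V^\perp$, which take $j(c-1)$ parameters, and complete them to a basis of $V^\perp$.

Since $(Jv^i)_{I_i}=0$, the vector $(Ju^i)_{I_i}$ lies in the subspace $\{(Jv)_{I_i}\mid v\in V\}$. The vector $\mu^i_{I_i}$ is orthogonal to the same subspace. Thus the pair $(Ju^i,\mu^i)$ lies in a linear space of dimension $p$. The values of $J$ on the other basis vectors take $p(c-j)$ parameters. Adding up proves (5).

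*Step 4: proof of (b).* In the regular case, if $v$ is critical then $\Lambda_C\subset\Lambda_v$, and (5) applies. The matrices with no critical vector contribute dimension at most $pn+1$.

Now consider a nonregular point with $c\in\{1,2\}$. The matrices with no critical vector contribute at most $pn+2\le pn+c+1$. If one $\Lambda_v$ contains all the others, then $\Lambda=\Lambda_v+\mathbb R_+\lambda^1+\mathbb R_+\lambda^2$. By (5), such matrices contribute at most $(pn+c-1)+2$.

For the remaining matrices no critical vector lies in $V$, and two cones $\Lambda_{v^1},\Lambda_{v^2}$ are incomparable. Each $\Lambda_v$ is the preimage in $\Lambda_0$ of the face $Q\cap v^\perp$, so $Q$ has two incomparable faces. Hence $c=2$, $Q$ is a pointed two-dimensional cone, these faces are its two edges, and $v^1,v^2$ are independent modulo $V$. Every face $Q\cap v^\perp$ is proper and so lies in an edge, as do $J^\top\lambda^1$ and $J^\top\lambda^2$. Therefore $\Lambda=\Lambda_{v^1}+\Lambda_{v^2}$, and (5) gives the bound $pn+2$. $\square$

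We can now give a first-order necessary condition for instability.

**Lemma 3.4.** *Let $f\in C^1$ and $\hat t\in U(f)$. Suppose that, for each $w$, the map $f(w,\cdot)$ is finite-to-one on $E(w)$. Then there are $\hat w=(\hat t,\hat x)\in W$, an integer $l\ge1$, distinct points $y_0,\dots,y_l\in E(\hat w)$ with the same objective value, and nonzero $\lambda_j\in\Lambda(z_j,J_j)$ for $1\le j\le l$, such that*
$$\sum_{j=1}^l\lambda_j^\top J_0=0\ \text{ on }V(z_0),\qquad\sum_{j=1}^l\lambda_j^\top(H_0-H_j)=0\ \text{ on }\Xi(\hat w). \tag{6}$$
*Here $z_j=(\hat w,y_j)$, $A_j=D_xf(z_j)$, $J_j=D_yf(z_j)$ and $H_j=A_j+J_j\zeta_{z_j}$.*

*Proof.* There are $(\hat x,y_0)\in G(\hat t)$, $\epsilon>0$ and $t_k\to\hat t$ such that every $G(t_k)$ misses the set
$$O:=\{(x,y)\mid|x-\hat x|<\epsilon,\ |y-y_0|<\epsilon\}.$$
Let $(x,y)\in O$ and $(\hat t,x,y)\in Z$. By Assumption 2.1 there are $(x_k,y_k')\to(x,y)$ with $(t_k,x_k,y_k')\in Z$. Choose points of $E(t_k,x_k)$ whose values are $\preceq f(t_k,x_k,y_k')$. Passing to a limit, we obtain $y'$ with
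$$y'\in K(\hat t,x),\qquad|y'-y_0|\ge\epsilon,\qquad f(\hat t,x,y')\preceq f(\hat t,x,y). \tag{7}$$

Let $y_1,\dots,y_l$ be the other points of $E(\hat w)$ with the same value as $y_0$. Fix $(\xi,v)\in\Xi(\hat w)\times V(z_0)$. By the constant rank theorem, the stratum of $z_0$ contains a $C^1$ curve $(\omega(s),y(s))$ through $z_0$, along which $t=\hat t$, with initial velocity $(0,\xi,\zeta_{z_0}\xi+v)$.

Apply (7) along this curve at times $s_k\downarrow0$, obtaining points $q_k\in K(\omega(s_k))$. Since $y_0$ is efficient, a subsequence of $q_k$ tends to some $y_j$ with $j\ge1$. By Lemma 3.2(a) there are $\tilde q_k\in K(\hat w)$ with $\tilde q_k=q_k-s_k\zeta_{z_j}\xi+o(s_k)$. Hence
$$\begin{aligned}f(\hat w,\tilde q_k)&=f(\omega(s_k),q_k)-s_kH_j\xi+o(s_k)\\&\preceq f(\hat w,y_j)+s_k\big(J_0v+(H_0-H_j)\xi\big)+o(s_k).\end{aligned}$$

Consider the compact set of linear functionals
$$(\xi,v)\mapsto\lambda^\top\big(J_0v+(H_0-H_j)\xi\big),\qquad1\le j\le l,\quad\lambda\in\Lambda(z_j,J_j),\quad\mathbf 1^\top\lambda=1.$$
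By Lemma 3.3(a), at each $(\xi,v)$ one of them is nonnegative. So their convex hull contains zero. Collecting the terms with the same $j$, and discarding the indices that do not occur, gives (6). $\square$

Define
$$\kappa_0:=\max\{1,p-n\},\qquad\kappa_1:=\begin{cases}\kappa_0,&n\le2,\\ \max\{1,\,p-2n-m+3\},&n\ge3.\end{cases}$$
Note that $\kappa_1\le\kappa_0$.

**Theorem 3.5.** *Let Assumption 2.1 hold. Put $\kappa=\kappa_0$ if every $K(w)$ is Clarke regular, and $\kappa=\kappa_1$ otherwise. Then, for generic $f$,*
$$\dim_HU(f)\le r-\kappa .$$
*If $\kappa>r$, then $G$ is l.s.c. on all of $T$ for generic $f$, and also for a residual set of $f$ in $C^k$ for every integer $k\ge1$.*

*Proof.* We apply Lemma 2.4 to finitely many sets of tuples.

First take $N=r+m+p+1$, and consider the tuples in which all $a_j$ are equal and all cones $\Lambda_0((w,y_j),J_j)$ are nonzero. By (1), (2) and the scaling of $\lambda$, each pair $(y_j,J_j)$ depends on at most $pn+p-1$ parameters for fixed $w$. So $\operatorname{ex}\le r+m+p-N<0$. At an efficient point $\Lambda_0\ne\{0\}$, by Lemma 3.3(a) with $y_k=y$ and $b=0$. Thus, generically, at most $r+m+p$ points of any $E(w)$ share a value, and Lemma 3.4 applies with $l<r+m+p$.

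For each such $l$, let $\Sigma_l$ be the set of tuples indexed by $0,\dots,l$ that have equal $a_j$ and satisfy (6) for some nonzero $\lambda_j\in\Lambda(z_j,J_j)$. Let $\Sigma_l^*$ be the subset where $z_1,\dots,z_l$ are mild. Put $\beta=p$ for $\Sigma_l$, and $\beta=\min\{p,n+1\}$ for $\Sigma_l^*$. We count parameters in the following order.

- The point $w$ takes at most $r+\dim\Xi(w)$, and the common value takes $p$.
- For each $j\ge1$, the data $(y_j,A_j,J_j,\lambda_j)$ take at most $p(m+n)+\beta$, by (1), (2) and Lemma 3.3(b).
- The point $y_0$ takes at most $\dim V(z_0)$.
- The pair $(A_0,J_0)$ takes $p(m+n)-\dim V(z_0)-\dim\Xi(w)$. Indeed $\sum_j\lambda_j\ne0$, so (6) imposes independent equations, first on $J_0$ and then on $A_0$.

Forgetting the multipliers lowers the dimension by at least one, since they can be scaled together. Therefore $\operatorname{ex}\le r-1-l(p-\beta)$, which gives
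$$\operatorname{ex}\Sigma_l\le r-1,\qquad\operatorname{ex}\Sigma_l^*\le r-\kappa_0.$$
If every $K(w)$ is regular, or if $n\le2$, all points are mild and the bound follows.

For $n\ge3$, let $\Sigma'$ consist of the two-point tuples with $a_0=a_1$ and $c(z_1)\ge3$. By (1), $\operatorname{ex}\Sigma'\le r+m+2n-3-p$. Lemma 3.4 gives
$$U(f)\subset\bigcup_l\Big(\Sigma_l^*(f)\cup\big(\Sigma_l(f)\cap\Sigma'(f)\big)\Big),$$
and generically the right side has dimension at most $r-\kappa_1$.

When $\kappa>r$, only sets with $\operatorname{ex}<0$ are needed to make $U(f)$ empty. So the residual statement also follows from Lemma 2.4. $\square$

### 3.2. The lower bound

To show that Theorem 3.5 is sharp, we describe a configuration that survives perturbation. Let $1\le\kappa\le r$, and write $t=(\tau,t')\in\mathbb R^\kappa\times\mathbb R^{r-\kappa}$. Let $X\ni0$ and $K$ be fixed compact semialgebraic sets, and let $a,b\in K$ be distinct. For $u=(x,\eta)$ put
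$$\Delta_f(t,u,v):=f(t,x,a+\eta)-f(t,x,b+v).$$
Let $f^0$ be smooth and independent of $t'$, with $f^0(0,0,a)=f^0(0,0,b)=0$. Write the derivative of $\Delta_{f^0}$ at the origin as $R\tau+Pu-Jv$.

**Assumption 3.1.** There are closed cones $C_0,C_1$, not necessarily convex, such that $X\times K=(0,a)+C_0$ near $(0,a)$ and $K=b+C_1$ near $b$. Moreover:

(i) There are subspaces $M_i$ with $C_i+M_i=C_i$ such that $R\tau+Pu-Jv$ is an isomorphism from $\mathbb R^\kappa\times M_0\times M_1$ onto $\mathbb R^p$.

(ii) On $K$, the inequality $f^0(0,0,y)\preceq0$ holds only at $a$ and $b$. No nonzero $u\in C_0$ has $Pu\preceq0$, and no nonzero $v\in C_1$ has $Jv\preceq0$.

(iii) $Re_1\succ0$, and for every nonzero $u\in C_0$ there is $v\in C_1$ with $Jv\prec Pu$.

(iv) There is a linear functional $\ell$ such that $\ell(\tau)>0$ whenever $\tau\ne0$ and $Jv\preceq R\tau$ for some $v\in C_1$.

**Lemma 3.6.** *Under Assumption 3.1 there is $\rho>0$ with the following property. For every sufficiently small cube $T=[-\alpha,\alpha]^r$ there is a $C^1$ neighborhood $\mathcal N$ of $f^0$ such that each $f\in\mathcal N$ and $t'\in[-\alpha,\alpha]^{r-\kappa}$ admit $\hat t=(\hat\tau,t')$, with $\hat\tau\in(-\alpha,\alpha)^\kappa$, for which:*

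*(a) $G(\hat t)$ has a point within distance $\rho/2$ of $(0,a)$;*

*(b) for small $s>0$, $G(\hat t+se_1)$ has no point within distance $\rho$ of $(0,a)$;*

*(c) if $t=(\tau,t')\in T$ and $G(t)$ has no point within distance $\rho/2$ of $(0,a)$, then $\ell(\tau)>\ell(\hat\tau)$.*

*Proof.* By homogeneity and compactness, (ii)–(iv) give constants $\gamma>0$, $L\ge1$ and vectors $v(u)\in C_1$ such that, for $u\in C_0$ and $v\in C_1$,
$$\max_i(Pu)_i\ge\gamma|u|,\qquad\max_i(Jv)_i\ge\gamma|v|, \tag{8}$$
$$Re_1\succeq\gamma\mathbf 1,\qquad|v(u)|\le L|u|,\qquad Pu-Jv(u)\succeq\gamma|u|\mathbf 1, \tag{9}$$
$$\tau\ne0,\quad R\tau-Jv\succeq-\gamma(|\tau|+|v|)\mathbf 1\quad\Longrightarrow\quad\ell(\tau)>0. \tag{10}$$
Indeed, if (10) failed for every $\gamma$, a normalized limit would satisfy $Jv\preceq R\tau$ and $\ell(\tau)\le0$. Then $\tau=0$ by (iv) and $v=0$ by (ii), which is impossible.

Fix a small $\delta>0$ with $\delta(1+L)<\gamma$. Choose $\rho$ so that two things hold on the region $|\tau|,|u|\le\rho$, $|v|\le3L\rho$. First, the conical descriptions of $X\times K$ and $K$ are valid. Second, for $f$ near $f^0$ and fixed $t'$, the map $\Delta_f-(R\tau+Pu-Jv)$ is $\delta$-Lipschitz for the norm $|\tau|+|u|+|v|$.

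By (i) and the contraction principle, for small $\delta$ and $f$ near $f^0$ there is a solution of
$$\Delta_f(\hat t,\hat u,\hat v)=0,\qquad\hat t=(\hat\tau,t'),\quad\hat u\in M_0,\quad\hat v\in M_1.$$
As $f\to f^0$, the triple $(\hat\tau,\hat u,\hat v)$ tends to zero uniformly in $t'$. Write $(\hat x,\hat y)=(0,a)+\hat u$.

Take $\alpha$ small and then $\mathcal N$ small. We may assume that $|\tau|\le\rho$ on $T$, $\hat\tau\in(-\alpha,\alpha)^\kappa$, $|\hat u|<\rho/4$ and $|\hat v|<\rho$. By the first part of (ii) and compactness, we may also assume that, for $t\in T$ and $y\in K$,
$$f(t,\hat x,y)\preceq f(t,\hat x,\hat y)\quad\Longrightarrow\quad|y-a|<\rho/4\ \text{ or }\ |y-b|<\rho. \tag{11}$$

(a) Let $y\in K$ and $f(\hat t,\hat x,y)\preceq f(\hat t,\hat x,\hat y)$. In the first case of (11), $(0,y-\hat y)\in C_0$, and (8) with $\delta<\gamma$ gives $y=\hat y$. In the second case, $y=b+v$ with $v-\hat v\in C_1$, and (8) gives $v=\hat v$. In both cases the two values are equal. So $(\hat x,\hat y)\in G(\hat t)$.

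(b) Let $u\in C_0$ with $|u|\le\rho$, and put $v=\hat v+v(u-\hat u)$. Then $v\in C_1$ and $|v|\le3L\rho$. By (9),
$$\Delta_f(\hat t+se_1,u,v)\succeq\big((\gamma-\delta)s+(\gamma-\delta(1+L))|u-\hat u|\big)\mathbf 1\succ0.$$
So $(0,a)+u\notin G(\hat t+se_1)$.

(c) By (a), $\tau\ne\hat\tau$. Choose $y\in E(t,\hat x)$ with $f(t,\hat x,y)\preceq f(t,\hat x,\hat y)$. The hypothesis excludes the first case of (11). Hence $y=b+v$ with $|v|<\rho$ and $\Delta_f(t,\hat u,v)\succeq0$. Now apply (10) to $\tau-\hat\tau$ and $v-\hat v$. $\square$

The next two examples satisfy Assumption 3.1.

**Example 1** (cubes, $\kappa=\kappa_0$). Let $\nu=p-\kappa=\min\{n,p-1\}$, $X=[0,1]^m$, $K=[0,1]^n$ and $a=0$. Let $b$ have its first $\nu$ coordinates equal to $\frac12$ and the others equal to $1$. Take a basis $h_1,\dots,h_{p-1}$ of $\mathbf 1^\perp$, and let $\sigma(\cdot)$ denote the sum of coordinates. Define
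$$\bar Jv=\sum_{i\le\nu}v_ih_i-\Big(\sum_{i>\nu}v_i\Big)\mathbf 1,\qquad\bar R\tau=\tau_1\mathbf 1+\sum_{j=2}^\kappa\tau_jh_{\nu+j-1},$$
$$f^0(t,x,y)=\sigma(y)^2\bar J(y-b)+|y-b|^2\big(\bar R\tau+(\sigma(x)+\sigma(y))\mathbf 1\big).$$
Then $R=|b|^2\bar R$, $Pu=|b|^2\sigma(u)\mathbf 1$ and $J=\sigma(b)^2\bar J$. The cones are $C_0=\mathbb R_+^{m+n}$ and $C_1=\mathbb R^\nu\times\mathbb R_-^{n-\nu}$.

Condition (i) holds with $M_0=\{0\}$ and $M_1=\mathbb R^\nu\times\{0\}$.

For (ii), note that $\mathbf 1^\top Jv\ge0$ on $C_1$, with equality only on $M_1$, where $J$ is injective. So no nonzero $v\in C_1$ has $Jv\preceq 0$, and $\mathbf 1^\top f^0(0,0,y)\ge p|y-b|^2\sigma(y)$ on $K$. Also $Pu\succ0$ for nonzero $u\in C_0$. This gives (ii), and it gives (iii) with $v=0$.

For (iv), $Jv\preceq R\tau$ implies $\tau_1\ge0$. If $\tau_1=0$, then $v\in M_1$ and $Jv=R\tau$, so $\tau=0$. Thus $\ell(\tau)=\tau_1$ works.

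**Example 2** (a singularity of codimension at least three, $\kappa=\kappa_1$). Let $n\ge3$ and $p\ge n+2$. Since $n\le p-\kappa\le2n+m-3$, there are integers $0\le m'\le m$ and $0\le\nu\le n-3$ with $p-\kappa=n+m'+\nu$. Put
$$q=n+m'+1,\qquad p'=q+\kappa-1=p-\nu,\qquad\epsilon=\frac1{2q}.$$
In $\mathbb R^n$ define
$$M_1=\operatorname{span}\{e_4,\dots,e_{3+\nu}\},\qquad v^i=(\epsilon-i^2,\,2i,\,-1,\,0,\dots,0),\qquad L_i=\mathbb Rv^i+M_1$$
for $1\le i\le q$. Let $C_1=\bigcup_iL_i$ and $b=0$, and choose $a$ with $\operatorname{dist}(a,C_1)>1$. Let $X=[-1,1]^{m'}\times\{0\}$, and let $K$ be given by the polynomial inequalities
$$(|y-a|^2-1)\prod_{i=1}^q\operatorname{dist}(y,L_i)^2\le0,\qquad|y|^2\le(|a|+1)^2.$$
Thus $K$ is the disjoint union of the unit ball about $a$ and a bounded part of $C_1$. We take $C_0=M_0=(\mathbb R^{m'}\times\{0\})\times\mathbb R^n$.

Let $P$ be a linear map that sends $M_0$ isomorphically onto
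$$H:=\{z\in\mathbb R^p\mid z_1+\dots+z_q=0,\ z_j=0\text{ for }j>q\}.$$
Put
$$Jv=\sum_{j=1}^{p'}(v_1+jv_2+j^2v_3)e_j+\sum_{j=1}^\nu v_{3+j}(e_{p'+j}-e_1),\qquad R\tau=\tau_1\mathbf 1+\sum_{j=2}^\kappa\tau_je_{q+j-1}.$$
Let $f^0$ be smooth, equal to $R\tau+P(x,y-a)$ for $y$ near the ball, and equal to $Jy$ for $y$ near the rest of $K$.

To check Assumption 3.1, let $\Pi:\mathbb R^p\to\mathbb R^{p'}$ add the last $\nu$ coordinates to the first coordinate and then delete them. This map preserves $\preceq$. Its kernel is $JM_1$, and $J$ is injective on $M_1$. Moreover
$$d^i:=\Pi Jv^i=\big(\epsilon-(i-j)^2\big)_{j=1}^{p'}.$$
Among its first $q$ entries, $d^i$ has both a positive and a negative one.

(i) The subspace $\Pi H$ and the vectors $\Pi Re_1,\dots,\Pi Re_\kappa$ span $\mathbb R^{p'}$. So the map in (i) is onto, and its domain has dimension $p$.

(ii) No nonzero vector of $H$ is $\preceq0$. If $v\in sv^i+M_1$ and $Jv\preceq0$, then $sd^i\preceq0$, so $s=0$. The coordinates of $Jv$ then sum to zero, which gives $Jv=0$ and $v=0$. The assertion on $f^0$ follows because $f^0$ is affine on each part of $K$.

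(iii) Let $0\ne u\in C_0$, and let $\mu=(Pu)_i>0$ be the largest entry of $Pu$. Then $i\le q$, and all entries of $Pu$ are at least $-(q-1)\mu$. The $i$th entry of $q\mu d^i$ is $\mu/2$, and the others are at most $\mu/2-q\mu$. Hence $\Pi(Pu-q\mu Jv^i)\succ0$. Every positive vector of $\mathbb R^{p'}$ has a positive preimage under $\Pi$. So $Jv\prec Pu$ for some $v\in q\mu v^i+M_1$.

(iv) If $v\in sv^i+M_1$ and $Jv\preceq R\tau$, then $sd^i\preceq\Pi R\tau$. The first $q$ coordinates give $|s|\le c'\tau_1$. The other coordinates then give $\tau_j\ge-c''\tau_1$ for $2\le j\le\kappa$. Here $c',c''>0$ depend only on the dimensions. Take $\ell(\tau)=\tau_1+\sum_{j\ge2}(\tau_j+c''\tau_1)$.

**Theorem 3.7.** *Let $r,n,p\ge1$, $m\ge0$, and let $\kappa\in\{\kappa_0,\kappa_1\}$ satisfy $\kappa\le r$. There are a cube $T$, a fixed box $X$, a fixed compact set $K$ and a nonempty open set $\mathcal N\subset C^1$ such that*
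$$\dim_HU(f)\ge r-\kappa\qquad\text{for every }f\in\mathcal N.$$
*In particular $U(f)\ne\emptyset$. The set $K$ is a cube if $\kappa=\kappa_0$, and is given by two polynomial inequalities otherwise.*

*Proof.* If $\kappa=\kappa_0$, use Example 1. Otherwise $n\ge3$ and $p\ge n+2$, and we use Example 2. By Lemma 3.6(a) and (b), the projection of $U(f)$ to the coordinates $t'$ is the whole cube $[-\alpha,\alpha]^{r-\kappa}$. $\square$

**Remark 2.** The number three in $\kappa_1$ has a geometric reason. A pointed planar cone has at most two edges, which is what Lemma 3.3 uses. A cone in $\mathbb R^3$ can have arbitrarily many. Example 2 exploits the cone generated by the vectors $(1,j,j^2)$.

## 4. Consequences for semivectorial bilevel programs

We now translate these bounds into statements about the leader's problem. We distinguish two classes of constraints satisfying Assumption 2.1. In the *regular class* every $K(w)$ is Clarke regular. In the *general class* nothing further is required. Put $\kappa=\kappa_0$ for the first class and $\kappa=\kappa_1$ for the second.

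### 4.1. Upper semicontinuity of the value function

The condition $\kappa>r$ is equivalent to $p\ge p^*$, where
$$p^*:=\begin{cases}n+r+1&\text{for the regular class, or if }n\le2,\\2n+m+r-2&\text{for the general class with }n\ge3.\end{cases}$$

**Theorem 4.1.** *Consider either class.*

*(a) For all constraints in the class and generic $f$, there is a set of Hausdorff dimension at most $r-\kappa$ outside which $\theta$ is upper semicontinuous for every upper semicontinuous $F$. If $p\ge p^*$, this set is empty.*

*(b) If $p<p^*$, there are constraints in the class, a smooth $F$, and a nonempty $C^1$-open set of $f$ for which $\theta$ fails to be upper semicontinuous on a nonempty set of Hausdorff dimension at least $r-\kappa$.*

*Proof.* (a) Let $\hat t\notin U(f)$, $t_k\to\hat t$ and $(x,y)\in G(\hat t)$. There are $(x_k,y_k)\in G(t_k)$ tending to $(x,y)$. Hence
$$\limsup_k\theta(t_k)\le\limsup_kF(t_k,x_k,y_k)\le F(\hat t,x,y).$$
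Take the infimum over $G(\hat t)$ and apply Theorem 3.5.

(b) Use the data of Theorem 3.7. Let $\chi(x,y)$ be smooth with values in $[0,1]$, equal to $1$ within distance $\rho/2$ of $(0,a)$ and to $0$ beyond distance $\rho$. Put $F=1-\chi$. For every $t'$, Lemma 3.6 gives $\theta(\hat t)=0$ and $\theta(\hat t+se_1)=1$ for small $s>0$. $\square$

**Remark 3.** For fixed cubes $T$, $X$, $K$ and $n+r+1\le p\le2n+m+r$, the one-to-one hypothesis of [8, Theorem 4.3] fails on an open set of objectives, by Remark 1. Its conclusion on $\theta$ nevertheless holds generically at every parameter.

**Remark 4.** There is no analogous threshold for the lower semicontinuity of $\theta$ or of $WE$. Let $p\ge2$, $m=0$, $T=[-1,1]$, $K=\{0,1\}$, $F=y$ and $f^0(t,y)=(1-y)(t,1,\dots,1)^\top$. For $f$ near $f^0$ in $C^1$, there is a unique $\hat t$ with $f_1(\hat t,0)=f_1(\hat t,1)$. The point $1$ is always efficient. The point $0$ is efficient exactly for $t<\hat t$, and weakly efficient exactly for $t\le\hat t$. So $E(\hat t)\ne WE(\hat t)$, and neither $\theta$ nor $WE$ is lower semicontinuous at $\hat t$.

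### 4.2. Existence of pessimistic solutions

Pessimistic bilevel programs can be unsolvable even with compact constraints and smooth data; see [11] for a recent discussion. Consider the unperturbed problem
$$\min_{x\in X}\ \varphi(x),\qquad\varphi(x):=\sup_{y\in E(x)}F(x,y). \tag{12}$$
Here $X\subset\mathbb R^m$ is nonempty, $m\ge1$, and $K$ is continuous on $X$ with nonempty values and a compact semialgebraic graph. Put
$$p^{**}:=\begin{cases}n+m+1&\text{for the regular class, or if }n\le2,\\2n+m-2&\text{for the general class with }n\ge3.\end{cases}$$

**Theorem 4.2.** *Consider either class.*

*(a) If $p\ge p^{**}$, then for all constraints in the class and generic $f$, problem (12) has a solution for every continuous $F$.*

*(b) If $p<p^{**}$, there are constraints in the class, a smooth $F$, and a nonempty $C^1$-open set of $f$ for which (12) has no solution.*

*Proof.* We apply Section 3 with the leader's variable in the role of $t$. That is, we replace $(r,m)$ by $(m,0)$, so that $G=E$.

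(a) By Theorem 3.5, $E$ is l.s.c. on $X$. The argument of Theorem 4.1(a), applied to $-F$, shows that $\varphi$ is lower semicontinuous. So it attains its minimum on the compact set $X$.

(b) Use the data of Theorem 3.7, with the cube $T$ as the leader's feasible set. Take it so small that $\ell$ varies by less than $1$ on it. Let $F(t,y)=\ell(\tau)+\chi(y)$, with $\chi$ as in the preceding proof.

Fix $t=(\tau,t')\in T$, and let $\hat t=(\hat\tau,t')$ be given by Lemma 3.6. If $E(t)$ has a point within distance $\rho/2$ of $a$, then $\varphi(t)=\ell(\tau)+1>\ell(\hat\tau)$. Otherwise Lemma 3.6(c) gives $\varphi(t)\ge\ell(\tau)>\ell(\hat\tau)$. On the other hand, Lemma 3.6(b) gives
$$\varphi(\hat t+se_1)=\ell(\hat\tau+se_1)\to\ell(\hat\tau)\qquad\text{as }s\downarrow0.$$
So $t$ is not a minimizer. $\square$

## 5. Conclusions

For continuous constraints with compact semialgebraic graphs and generic smooth objectives, we have found the sharp codimension of the parameters at which efficient responses can disappear. Measured by the number of objectives, the one-to-one hypothesis used in [8] can be improved by exactly three when $n\ge3$ and no regularity is assumed. It can be improved by exactly $n+m$ when the feasible sets are Clarke regular or $n\le2$. The thresholds are worst cases over each class, so a particular feasible set may need fewer objectives. Our upper bound uses derivatives and perturbations of high degree. We do not know the corresponding thresholds for merely continuous objectives, or for linear perturbations of nonconvex objectives.
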